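# ROUNDS TRADE FOR VARIANCE: THE MINIMAX BIAS OF ZEROTH-ORDER MUON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Same-query extrapolation lowers the bias of a zeroth-order (ZO) optimizer when the dimension $d$ is fixed and the number $q$ of directions grows. In applications, $q$ is usually far smaller than $d$. For Muon on $n\times n$ matrices, we determine how small the bias can be made in this regime at a given variance. An unbiased estimate of a degree-$k$ Newton–Schulz polynomial requires normalized second moment $\Theta((d/q)^k)$ when the directions are uniform on the sphere. When arbitrary directions are chosen in $R$ adaptive rounds, the cost is $\Theta((d/q)^{\lceil k/(2R)\rceil})$ for $q\ge n$, with an explicit extra factor for $q<n$. Between consecutive costs, the minimax operator-norm bias converges exactly to an error of best uniform polynomial approximation. In particular, if $n\le q=o(d)$, then $R$ rounds and a second moment of order $(d/q)^s$ are worth exactly polynomial degree $2Rs-1$. Rank-one perturbations attain this limit. The same thresholds hold for Gaussian inputs, where we compute the limiting bias for the exact polar factor in closed form.

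## 1 INTRODUCTION

Zeroth-order (ZO) methods train models from loss values alone, which makes them attractive when backpropagation does not fit in memory (Malladi et al., 2023). Several recent ZO methods imitate Muon (Jordan et al., 2024), an optimizer that flattens the singular values of a matrix momentum (Petrov et al., 2025; Lang et al., 2026; P. Xie, 2026).

Flattening is nonlinear, so an unbiased gradient estimate does not give an unbiased update. Anonymous (2026) shows that the resulting sampling bias is $\mathcal O(q^{-1})$ for $q$ directions. Their Corrected Same-Query Extrapolation (C-SQE) lowers it to $\mathcal O(q^{-2})$, and higher-order versions lower it further, with no extra queries and no change in the leading covariance. The constants depend on the dimension $d$, however, and the optimization experiments in that work use $(q,d)=(10,1000)$ and $(2,64)$. This raises a first question:

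> ***Q1*: When $q\ll d$, how much variance must a same-query correction pay to remove Muon's bias?**

We answer *Q1* for every measurable function of the directions and their responses. The ordinary gradient estimator inflates the second moment by a factor of order $d/q$. Until this factor reaches order $(d/q)^3$, no correction improves asymptotically on a rescaled gradient estimate. Each further odd polynomial degree $k$ becomes available at order $(d/q)^k$.

These costs assume that all directions are drawn in advance from the sphere. The same queries could instead be issued in a few batches, each chosen after the preceding responses arrive. This raises a second question:

> ***Q2*: How much of this cost can be avoided by choosing the $q$ directions in $R$ rounds?**

We answer *Q2* with an estimator that we call *anchored sketching* and a matching lower bound. For $q\ge\sqrt d$, the exponent $k$ becomes $\lceil k/(2R)\rceil$. The attainable bias therefore depends on the number of rounds and the integer variance exponent only through their product.

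We make the following contributions.

- **Optimal cost of every degree.** We find the smallest second moment of an unbiased estimator of any odd matrix polynomial, up to constants independent of the dimension, the query count and the number of rounds.

- **Exact minimax bias.** For every continuous odd singular-value map, the minimax bias between consecutive costs converges to the corresponding best polynomial approximation error, with no loss in the degree or the constant.

- **A prediction bound for Gaussian products.** We bound how well $R$ rounds of arbitrary linear queries can predict a product of independent Gaussian matrices. The bound drives all our lower bounds.

- **Typical inputs.** The same thresholds govern Gaussian inputs. At the variance order of the ordinary gradient estimator, the relative squared bias for the polar factor is about $0.279$ with one round, $0.164$ with two and $0.117$ with three.

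## 2 PRELIMINARIES AND RELATED WORK

### 2.1 Optimizer Transitions

Parameters are $n\times n$ matrices, $d:=n^2$, and $\langle A,B\rangle:=\operatorname{tr}(A^\top B)$. For an odd function $\psi$ and a singular value decomposition $G=\sum_j s_ju_jv_j^\top$, write
$$\psi[G]:=\sum_j\psi(s_j)u_jv_j^\top .$$
For $\psi(x)=x^k$ with $k$ odd, this is the product $GG^\top G\cdots G$ of $k$ factors.

Following Anonymous (2026), we study one transition with the current parameter $X_t$ and incoming momentum $M_t$ frozen. The exact update direction is
$$\psi[G],\qquad G:=\beta M_t+(1-\beta)\nabla F(X_t),\quad \beta\in[0,1).$$
Regularized Muon uses $\psi_\epsilon(x):=x/\sqrt{x^2+\epsilon^2}$. The exact polar factor uses $\psi=\operatorname{sign}$. Newton–Schulz iterations with a fixed input scaling use an odd polynomial.

**Remark 2.1.** Adam, RMSProp and R-AdaZO act coordinatewise. Reading $q$ random gradient coordinates and multiplying their updates by $d/q$ gives an unbiased update whose second moment is inflated by exactly $d/q$. Among the optimizers treated by C-SQE, *Q2* is therefore mainly a question about Muon.

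### 2.2 Zeroth-Order Rules

A central difference in direction $Z$ returns $\langle Z,\nabla F(X_t)\rangle$, exactly for quadratic objectives and in the vanishing-radius limit for smooth ones. Since $M_t$ is known, this is equivalent to observing $\langle Z,G\rangle$. We call this observation a *query*. The model isolates sampling bias from finite-radius bias.

A *rule* draws a random seed, makes at most $q\le d$ queries, and outputs a matrix $Y$ that is a measurable function of the seed and the responses. We consider two classes.

- An **isotropic rule** uses i.i.d. directions that are uniform on the Frobenius unit sphere. The plug-in update and all orders of C-SQE belong to this class.
- An **$R$-round rule** issues its queries in $R$ batches. The size and directions of a batch may depend arbitrarily on the seed and on earlier responses.

For either class, the minimax bias under a second-moment budget $V$ is
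$$\mathcal B(\psi,V):=\inf\Big\{\sup_{\|G\|_{\rm op}\le1}\|\mathbb E Y-\psi[G]\|_{\rm op}\ :\ \sup_{\|G\|_{\rm op}\le1}\mathbb E\|Y\|_{\rm F}^2\le nV\Big\},\tag{1}$$
where the infimum is over rules in the class. An orthogonal matrix has $V=1$. For rules with bounded bias, the normalized second moment and normalized total variance differ by $\mathcal O(1)$.

For a continuous odd $\psi$ on $[-1,1]$ and an odd integer $K\geq 1$, let
$$e_K(\psi):=\min_{p\text{ odd},\ \deg p\le K}\ \max_{|x|\le1}|\psi(x)-p(x)|,\qquad e_{-1}(\psi):=\|\psi\|_\infty .$$

**Remark 2.2.** Our lower bounds also cover function evaluations at any radius. The objective $F(X)=\sin\langle A,X-X_t\rangle$ is bounded, has bounded derivatives of each order, and satisfies $\nabla F(X_t)=A$. Each of its values is determined by one query.

### 2.3 Related Work

**Bias in optimizer updates.** C-SQE applies half-sample extrapolation to optimizer transitions (Anonymous, 2026). Related corrections address stochastic preconditioners (Nayak et al., 2026) and privacy noise in Muon (Kim & Fan, 2026). X. Xie (2026) uses a Hermite expansion to study the polar map under Gaussian noise, including its limiting linear coefficient $8/(3\pi)$. These works analyze particular updates, whereas (1) ranges over all rules.

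**Zeroth-order Muon.** Lang et al. (2026) report that orthogonalizing a full-space ZO estimate gives no benefit and that subspace perturbations help. P. Xie (2026) experiments with rank-one probes. Our results prove a separation between isotropic and structured directions for estimating the full Muon update.

**Polynomial estimators and sketches.** Estimating an approximating polynomial without bias is a standard statistical technique (Cai & Low, 2011; see Jiao & Han, 2020, for its relation to the jackknife). Han et al. (2018) use randomized polynomial expansions for spectral optimization. Li et al. (2014) multiply bilinear Gaussian sketches to estimate Schatten norms, and our estimator adapts their construction. Obtaining degree about $2R$ from $R$ multiplications is familiar from Lanczos quadrature (Golub & Meurant, 2010).

**Query lower bounds.** Polynomial inapproximability gives lower bounds for matrix–vector queries (Chewi et al., 2024; Dereziński et al., 2026) and for sparse entry access (Montanaro & Shao, 2024). We borrow the tridiagonal witness of Montanaro and Shao. For general linear queries, Kacham & Woodruff (2023) show that low-rank recovery with $n^{2-\Omega(1)}$ queries per round needs $\Omega(\log n/\log\log n)$ rounds. Those results concern algorithms whose individual outputs are accurate. We require accuracy only in the mean, allow polynomially large variance, and determine the value of each additional round. Lemma 4.1 is analogous in purpose to Fourier-growth bounds for decision trees (Sherstov et al., 2021).

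## 3 DEGREE COSTS AND PROPOSED METHOD

### 3.1 Degree Costs

For odd $k$, put $m:=\lceil k/(2R)\rceil$ and $\nu:=\min\{n,q\}$. Define
$$\Pi_k:=\begin{cases}(d/q)^k,&\text{isotropic rules},\\[2pt] (d/q)^{m}\,(n/\nu)^{k+1-2m},&R\text{-round rules}.\end{cases}\tag{2}$$
The second expression equals $(n/\nu)^{k+1}(\nu^2/q)^m$, and $\nu^2\ge q$. In both classes, $\Pi_k$ is nondecreasing in $k$, with $\Pi_1=d/q$ and $\Pi_k\le d^k$.

### 3.2 Anchored Sketching

Fix an odd $k\le q$. Let $A_i:=G$ for odd $i$ and $A_i:=G^\top$ for even $i$. To estimate $A_1\cdots A_k$, we insert an independent sketch at each position $0,\dots,k$. Most sketches are wide. Narrow sketches, called anchors, let us compute partial products with few queries.

Set
$$u:=\min\{n,\lfloor q/k\rfloor\},\qquad w:=\lfloor q/(ku)\rfloor,\qquad a_j:=\min\{(2j-1)R,\,k\}\quad(1\le j\le m).$$
Let $w_i:=w$ at the anchors $i\in\{a_1,\dots,a_m\}$, and $w_i:=u$ elsewhere. Draw independent matrices $S_i\in\mathbb R^{n\times w_i}$ with i.i.d. $N(0,1/w_i)$ entries. The estimator is
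$$Y_k:=S_0\,C_1C_2\cdots C_k\,S_k^\top,\qquad C_i:=S_{i-1}^\top A_iS_i .\tag{3}$$

Split the factors $C_i$ into $m$ consecutive groups of $2R$, with the last group possibly shorter. In the group with anchor $a$, round $\ell$ computes
$$\begin{aligned}C_{a-\ell+1}\cdots C_a&=S_{a-\ell}^\top\,A_{a-\ell+1}\,\big(S_{a-\ell+1}C_{a-\ell+2}\cdots C_a\big),\\ C_{a+1}\cdots C_{a+\ell}&=\big(C_{a+1}\cdots C_{a+\ell-1}S_{a+\ell-1}^\top\big)\,A_{a+\ell}\,S_{a+\ell}.\end{aligned}\tag{4}$$
Empty products are identities, and each recursion stops at the boundary of its group. The matrices in parentheses are known before round $\ell$. Every entry in (4) is therefore one rank-one query $x^\top Gy$. After $R$ rounds, all group products are known, and they determine (3).

In the isotropic class, we instead form $k$ disjoint groups of $\lfloor q/k\rfloor$ directions. Let $\widehat G_i$ be the average of $d\langle Z,G\rangle Z$ over group $i$, and set $Y_k:=\widehat G_1\widehat G_2^\top\cdots\widehat G_k$.

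For a nonzero odd polynomial $p(x)=\sum_kc_kx^k$, write $\|p\|_1:=\sum_k|c_k|$. In either class, draw $k$ with probability $|c_k|/\|p\|_1$ and output $Y:=\|p\|_1\operatorname{sign}(c_k)Y_k$. For $p=0$, output zero.

**Theorem 3.1 (Unbiased polynomial updates).** *Let $K\le q\le d$ with $K$ odd, and let $p$ be an odd polynomial of degree at most $K$. In either class, the rule above satisfies, for every $G$,*
$$\mathbb EY=p[G],\qquad \mathbb E\|Y\|_{\rm F}^2\le(6K)^{K+1}\|p\|_1^2\max\{1,\|G\|_{\rm op}\}^{2K}\;n\,\Pi_K .$$

Appendix A.1 contains the proof.

## 4 THEORY

We now show that no rule improves on these estimators. Every statement applies to both classes, with the corresponding costs (2).

### 4.1 Worst-Case Guarantees

The central estimate concerns independent standard Gaussian matrices $\Gamma_i\in\mathbb R^{n_{i-1}\times n_i}$, $1\le i\le k$. A query to this tuple has the form $\sum_i\langle Z_i,\Gamma_i\rangle$, and rounds are defined as before. Here, *isotropic* means that the queries are independent of the tuple and that, for each $i$, the span of their $i$th components has a rotation-invariant law in $\mathbb R^{n_{i-1}n_i}$.

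**Lemma 4.1 (Predicting a Gaussian product).** *Let $k$ be odd, $1\le q\le d$, and $cn\le n_i\le n$ for all $i$, where $c>0$. Let $\mathcal F$ be generated by the seed and the responses to at most $q$ queries, either isotropic or made in $R$ rounds. Then*
$$\mathbb E\big\|\mathbb E[\Gamma_1\cdots\Gamma_k\mid\mathcal F]\big\|_{\rm F}^2\le C\,n^{k+1}/\Pi_k,$$
*where $C$ depends only on $k$ and $c$.*

The product itself has second moment of order $n^{k+1}$, so the queries explain an $\mathcal O(1/\Pi_k)$ fraction of it. The proof, in Appendix A.2, expands each factor according to the round in which it is learned. A factor learned before both neighbors reduces the bound by $q/\nu^2$. With only $R$ rounds, ties can always be broken to produce at least $k/(2R)$ such factors.

**Theorem 4.1 (Bias–variance lower bound).** *Let $\psi$ be continuous and odd, let $k\geq1$ be odd, and let $\delta>0$. There are $C$ and $N$, depending only on $(\psi,k,\delta)$, such that for all $n\ge N$, $1\le q\le d$, $R\ge1$ and $V>0$,*
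$$\mathcal B(\psi,V)\ \ge\ e_{k-2}(\psi)-\delta-C\sqrt{V/\Pi_k}.\tag{5}$$

The proof, in Appendix A.3, constructs an input for which one block of $\psi[G]$ is close to $\pm e_{k-2}(\psi)$ times a normalized product of $k$ Gaussian matrices.

**Corollary 4.1 (Exact minimax bias).** *Fix a continuous odd $\psi$ and an odd $K\geq1$. There is a constant $C_0=C_0(\psi,K)$ with the following property. Let $n\to\infty$, with $q\in[K,d]$, $R$ and $V$ depending arbitrarily on $n$. If*
$$C_0\Pi_K\le V\qquad\text{and}\qquad V=o(\Pi_{K+2}),\tag{6}$$
*then $\mathcal B(\psi,V)\to e_K(\psi)$. If instead $V=o(d/q)$, then $\mathcal B(\psi,V)\to\|\psi\|_\infty$.*

*Proof.* Apply Theorem 3.1 to a best approximant $p$, using $\|p[G]-\psi[G]\|_{\rm op}\le e_K(\psi)$. For the lower bound, take $k=K+2$ in (5), let $n\to\infty$, and then let $\delta\to0$. For the last claim, use $Y=0$ and $k=1$. ∎

**Corollary 4.2 (Cost of unbiasedness).** *Let $p$ be an odd polynomial of degree exactly $k$. For $n\ge N(p)$ and $k\le q\le d$, the infimum of the budgets $V$ that permit unbiased estimation of $p[G]$ on the unit ball is $\Theta(\Pi_k)$, with constants depending only on $p$.*

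*Proof.* Combine Theorem 3.1 with (5) at $\delta=e_{k-2}(p)/2>0$. ∎

### 4.2 Guarantees for Gaussian Inputs

The hard input behind Theorem 4.1 is structured, but the same thresholds appear for unstructured inputs. Let $G$ have i.i.d. $N(0,1/n)$ entries, and define
$$\mathcal D(\psi,V):=\inf\Big\{n^{-1}\,\mathbb E\big\|\mathbb E[Y\mid G]-\psi[G]\big\|_{\rm F}^2\ :\ \mathbb E\|Y\|_{\rm F}^2\le nV\Big\},$$
where the outer expectations include $G$. Let $\sigma$ be the semicircle law on $[-2,2]$. Its orthonormal polynomials are the monic polynomials given by $U_k(2\cos\theta)=\sin((k+1)\theta)/\sin\theta$.

**Theorem 4.2 (Exact average bias).** *Let $\psi:\mathbb R\to\mathbb R$ be odd, bounded and continuous away from zero, and put $\alpha_k:=\int\psi U_k\,d\sigma$. Fix an odd $K\ge1$. For $K\le q\le d$, under (6) with a suitable $C_0(\psi,K)$,*
$$\mathcal D(\psi,V)\longrightarrow\sum_{k>K}\alpha_k^2 .$$
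*For the exact polar factor, the limit is*
$$\frac{64}{\pi^2}\sum_{j>(K+1)/2}\frac{j^2}{(4j^2-1)^2}.\tag{7}$$

Appendix A.4 contains the proof.

## 5 CONSEQUENCES FOR MUON

**Same-query correction.** For regularized Muon, the plug-in update has operator norm at most $1$, and the C-SQE update has operator norm at most $3$. Both have $V=\mathcal O(1)$. When $q=o(d)$, Theorem 4.1 with $k=1$ shows that their worst-case bias is asymptotically no smaller than that of the zero update. Rescaling can help, but no processing of the same queries improves asymptotically on $e_1(\psi_\epsilon)$ while $V=o((d/q)^3)$. A multiple of the ordinary gradient estimator already attains that value. This is consistent with the guarantees for C-SQE, which hold at fixed $d$.

**Rounds and variance.** Suppose $n\le q=o(d)$, and fix integers $R,s\ge1$. For $V=C(d/q)^s$ with a sufficiently large constant $C$, Corollary 4.1 gives
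$$\mathcal B(\psi_\epsilon,V)\longrightarrow e_{2Rs-1}(\psi_\epsilon).$$
Appendix A.5 shows that $e_K(\psi_\epsilon)^{1/K}\to e^{-\operatorname{arsinh}\epsilon}$. For fixed $\epsilon$ and $\delta\to0$, the smallest product $Rs$ that gives limiting bias at most $\delta$ is therefore
$$(1+o(1))\,\frac{\log(1/\delta)}{2\operatorname{arsinh}\epsilon}.$$

**Newton–Schulz updates.** For $q\ge n$, one unbiased quintic step costs order $(d/q)^5$ with isotropic directions. With one, two or three rounds of chosen directions, it costs order $(d/q)^3$, $(d/q)^2$ or $d/q$, respectively.

Table 1: Attainable degree $K$ for $n\le q=o(d)$ and a sufficiently large constant $C$. Parentheses give the limiting squared bias (7) for the polar factor of a Gaussian input.

| Queries | $V=C(d/q)$ | $V=C(d/q)^2$ | $V=C(d/q)^3$ |
|---|---|---|---|
| Isotropic | 1 (0.279) | 1 (0.279) | 3 (0.164) |
| One round | 1 (0.279) | 3 (0.164) | 5 (0.117) |
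| Two rounds | 3 (0.164) | 7 (0.090) | 11 (0.062) |
| Three rounds | 5 (0.117) | 11 (0.062) | 17 (0.043) |

## 6 CONCLUSION

When queries are scarce, Muon's sampling bias can be removed only one polynomial degree at a time. We determined the second-moment cost of each degree and the exact limiting bias between consecutive costs. Choosing the directions roughly halves the variance exponent, and $R$ rounds divide it by roughly another factor of $R$ when $q\ge n$. Anchored sketching attains these bounds with rank-one perturbations.

**Limitations.** The results concern one transition with a square matrix input. They do not give convergence rates or exclude gains from a history that already locates $G$ in a small set. The degree is fixed as $n$ grows, and the constants grow quickly with it. We do not determine the full tradeoff when $V$ is a small constant multiple of some $\Pi_k$. The upper bounds use exact directional derivatives, and we report no training experiments.

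## A PROOFS

We use two standard facts about Gaussian matrices.

**(G1)** For $a\le b$, all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt a+t$ of $\sqrt b$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). Hence $\mathbb E\|\Gamma\|_{\rm op}^{2p}\le C_pn^p$ when both dimensions are at most $n$.

**(G2)** For $G$ as in Section 4.2, the expected symmetrized singular-value distribution converges weakly to $\sigma$ (Marchenko & Pastur, 1967). Together with (G1), this gives $n^{-1}\mathbb E\langle f[G],g[G]\rangle\to\int fg\,d\sigma$ for odd, polynomially bounded $f,g$ that are continuous away from zero.

### A.1 Proof of Theorem 3.1

By the random choice of degree and the monotonicity of $\Pi_k$, it suffices to show that $Y_k$ is unbiased and
$$\mathbb E\|Y_k\|_{\rm F}^2\le(6k)^{k+1}\|G\|_{\rm op}^{2k}\,n\Pi_k .$$
By homogeneity, assume $\|G\|_{\rm op}\le1$.

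**Anchored sketching.** We have $1\le w\le u\le n$. Indeed, if $u=n$, then $w\le q/n\le n$, and otherwise $w=1$. Each of the $k$ matrices computed in (4) thus has at most $uw$ entries, so the rule makes at most $kuw\le q$ queries. We also have $u\ge\nu/(2k)$ and $uw\ge q/(2k)$.

Put $Q_i:=S_iS_i^\top$. Then $Y_k=Q_0A_1Q_1\cdots A_kQ_k$, and
$$\mathbb EQ_i=I,\qquad \mathbb EQ_i^2=\Big(1+\frac{n+1}{w_i}\Big)I\preceq\frac{3n}{w_i}I .$$
Independence gives unbiasedness. Integrating $Q_k,\dots,Q_0$ in turn in $\operatorname{tr}(Y_kY_k^\top)$ gives
$$\mathbb E\|Y_k\|_{\rm F}^2\le n\prod_{i=0}^k\frac{3n}{w_i}=3^{k+1}n\Big(\frac nu\Big)^{k+1-2m}\Big(\frac d{uw}\Big)^m\le(6k)^{k+1}n\Pi_k,$$
where we used $2m\le k+1$.

**Isotropic directions.** For $Z$ uniform on the unit sphere, the second- and fourth-moment formulas give $\mathbb E[d\langle Z,G\rangle Z]=G$ and
$$\mathbb E\big[\langle Z,G\rangle^2ZZ^\top\big]=\frac{n\|G\|_{\rm F}^2I+2GG^\top}{d(d+2)}\preceq\frac1dI .$$
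Consequently, $\mathbb E[\widehat G_i\widehat G_i^\top]\preceq(1+d/\lfloor q/k\rfloor)I\preceq(3kd/q)I$. The same bound holds for $\mathbb E[\widehat G_i^\top\widehat G_i]$. Independence gives unbiasedness and $\mathbb E\|Y_k\|_{\rm F}^2\le n(3kd/q)^k$. ∎

### A.2 Proof of Lemma 4.1

**The posterior mean.** Strengthen the oracle so that each query reveals all $k$ numbers $\langle Z_i,\Gamma_i\rangle$. By conditional Jensen, this can only increase the quantity to be bounded. Let $\mathcal F_r$ contain the seed and the strengthened responses through round $r$.

Let $P_i^r$ be the orthogonal projection, on the space of $n_{i-1}\times n_i$ matrices, onto the span of the $i$th components queried through round $r$. It is $\mathcal F_{r-1}$-measurable and has rank at most $q$. Set $P_i^0:=0$.

Orthogonal components of a standard Gaussian are independent. Induction on $r$ therefore shows that, given $\mathcal F_r$, the matrices $\Gamma_i$ are independent with laws $N(P_i^r\Gamma_i,\,I-P_i^r)$. Hence
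$$\mathbb E[\Gamma_1\cdots\Gamma_k\mid\mathcal F_r]=X_1^r\cdots X_k^r,\qquad X_i^r:=P_i^r\Gamma_i.\tag{8}$$
Moreover, given $\mathcal F_{r-1}$, the increments $\Delta_i^r:=X_i^r-X_i^{r-1}$, $1\le i\le k$, are independent centered Gaussians. Each covariance is a projection of rank at most $q$.

For any such Gaussian $\Delta$ and fixed matrices $A,B$ of compatible sizes,
$$\begin{gathered}\mathbb E\|\Delta\|_{\rm F}^2\le q,\qquad \mathbb E\|A\Delta B\|_{\rm F}^2\le\|A\|_{\rm F}^2\|B\|_{\rm F}^2,\\ \mathbb E\|A\Delta\|_{\rm F}^2\le\nu\|A\|_{\rm F}^2,\qquad \mathbb E\|\Delta B\|_{\rm F}^2\le\nu\|B\|_{\rm F}^2.\end{gathered}\tag{9}$$
The first inequality is the rank bound. The second holds because the covariance is at most the identity, for which there is equality. The last two follow with factor $q$ from the first inequality, and with factor $n$ from the second.

**Few rounds: $2R<k$.** Expand (8) as
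$$X_1^R\cdots X_k^R=\sum_{(r_1,\dots,r_k)\in\{1,\dots,R\}^k}\Delta_1^{r_1}\cdots\Delta_k^{r_k}.\tag{10}$$
Fix one word $(r_1,\dots,r_k)$. Call a total order $\prec$ on the positions $\{1,\dots,k\}$ *compatible* if $r_i<r_j$ implies $i\prec j$. The neighbors of $i$ are those of $i\pm1$ that are positions. Let $N_b$ be the number of positions preceded by exactly $b$ of their neighbors. Counting positions and adjacent pairs gives
$$N_0+N_1+N_2=k,\qquad N_1+2N_2=k-1,$$
so $N_1=k+1-2N_0$.

For an initial segment $\mathcal I$ of a compatible order, define
$$\Phi_{\mathcal I}:=\prod_{[a,b]}\big\|\Delta_a^{r_a}\cdots\Delta_b^{r_b}\big\|_{\rm F}^2,$$
where the product is over the maximal integer intervals in $\mathcal I$, and $\Phi_\emptyset:=1$. Let $i$ be the $\prec$-last element of $\mathcal I$. Condition on $\mathcal F_{r_i-1}$ and on all $\Delta_j^{r_i}$ with $j\ne i$. This fixes every other matrix in $\Phi_{\mathcal I}$, while $\Delta_i^{r_i}$ still satisfies (9). Thus
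$$\mathbb E\Phi_{\mathcal I}\le \gamma_i\,\mathbb E\Phi_{\mathcal I\setminus\{i\}},$$
where $\gamma_i$ is $q$, $\nu$ or $1$ according as zero, one or two neighbors precede $i$. Iterating gives
$$\mathbb E\|\Delta_1^{r_1}\cdots\Delta_k^{r_k}\|_{\rm F}^2\le q^{N_0}\nu^{N_1}=\nu^{k+1}(q/\nu^2)^{N_0}.\tag{11}$$

We next find a compatible order with $N_0\ge m$. Call a position *low* if no neighbor has a smaller round number. Split the low positions into maximal consecutive runs. From a run of length $\ell$, select $\lceil\ell/2\rceil$ alternate positions. No two selected positions are adjacent. Order the positions by round, placing the selected ones first within each round. Every selected position then precedes its neighbors.

From a position that is not low, move repeatedly to a neighbor with a smaller round number. This reaches a low position in at most $R-1$ steps. The runs, each enlarged by $R-1$ positions on both sides, therefore cover all positions. It follows that
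$$k\le\sum_{\text{runs}}\big(\ell+2(R-1)\big)\le2R\sum_{\text{runs}}\lceil\ell/2\rceil\le2RN_0 .$$

Since $q\le\nu^2$, the right side of (11) is at most $\nu^{k+1}(q/\nu^2)^m=n^{k+1}/\Pi_k$. There are at most $k^k$ words in (10), so Minkowski's inequality completes this case.

**Many rounds: $2R>k$.** Now $m=1$, and the required bound is $Cq\nu^{k-1}$. Pad the rule with zero queries so that it makes exactly $q$. Reveal the queries one at a time, and reveal the $k$ components of each query one at a time. The posterior description above applies to this filtration of $kq$ steps.

By (8), $X_1^t\cdots X_k^t$ is a martingale starting at zero. At step $t$, only one factor, say the $i$th, can change. Its increment has conditional second moment at most one. The martingale increment therefore has second moment at most
$$\mathbb E\prod_{j\ne i}\|X_j^{t-1}\|_{\rm op}^2 .\tag{12}$$
Since $X_j^t$ is a conditional expectation of $\Gamma_j$, Jensen's inequality and (G1) give $\mathbb E\|X_j^t\|_{\rm op}^{2p}\le C_pn^p$ for $p\geq1$. Also, $\|X_j^t\|_{\rm F}^2$ is a sum of at most $q$ terms, each conditionally zero or the square of a standard Gaussian. Minkowski's inequality gives $\mathbb E\|X_j^t\|_{\rm F}^{2p}\le C_pq^p$.

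Thus $\mathbb E\|X_j^t\|_{\rm op}^{2p}\le C_p\nu^p$, and Hölder's inequality bounds (12) by $C\nu^{k-1}$. Summing over the $kq$ orthogonal increments proves the claim.

**Isotropic queries.** Here $X_i=P_i\Gamma_i$, where $P_i$ is independent of $\Gamma_i$ and has a rotation-invariant law. As a vector in $\mathbb R^{n_{i-1}n_i}$, the matrix $X_i$ is therefore its norm times an independent uniform direction. The same is true of $\Gamma_i$. Hence
$$\mathbb E\|X_i\|_{\rm op}^{2k}=\mathbb E\|X_i\|_{\rm F}^{2k}\,\frac{\mathbb E\|\Gamma_i\|_{\rm op}^{2k}}{\mathbb E\|\Gamma_i\|_{\rm F}^{2k}}\le Cq^k\frac{n^k}{(cn)^{2k}} .$$
Hölder's inequality now gives $\mathbb E\|X_1\cdots X_k\|_{\rm F}^2\le Cn(q/n)^k=Cn^{k+1}(q/d)^k$. ∎

### A.3 Proof of Theorem 4.1

Write $e_*:=e_{k-2}(\psi)$. We may assume $e_*>0$. The following lemma is a version of Theorem 1.12 of Montanaro & Shao (2024). We include a proof to fix the exact matrix size.

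**Lemma A.1 (Tridiagonal witness).** *There is a symmetric tridiagonal matrix $J$, indexed by $0,\dots,k$, with zero diagonal and off-diagonal entries $b_i:=J_{i-1,i}>0$, such that $\|J\|_{\rm op}\le1$ and $|\psi(J)_{0k}|=e_*$.*

*Proof.* The best uniform approximant $p$ of degree at most $k-1$ is unique, hence odd, so its error is $e_*$. By Chebyshev's alternation theorem, $\psi-p$ takes the values $\pm e_*$ alternately at $k+1$ points. None of these is zero, so at least $(k+1)/2$ lie on one side of zero. Take $(k+1)/2$ consecutive ones on that side together with their reflections. Since $\psi-p$ is odd, this gives a symmetric alternating set $\lambda_0<\dots<\lambda_k$.

Let $\mu$ be the symmetric probability measure with masses $\mu_j\propto\prod_{l\ne j}|\lambda_j-\lambda_l|^{-1}$ at these points. The $k$th divided difference of a polynomial $g$ of degree below $k$ vanishes, so $\sum_j(-1)^j\mu_jg(\lambda_j)=0$. If $\varphi_0=1,\dots,\varphi_k$ are the orthonormal polynomials of $\mu$ with positive leading coefficients, it follows that $\psi-p=\pm e_*\varphi_k$ in $L^2(\mu)$.

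Let $J$ represent multiplication by $x$ in this basis. It is tridiagonal with positive off-diagonal entries, its diagonal vanishes by symmetry, and its eigenvalues are the $\lambda_j$. Finally, $\psi(J)_{0k}=\int\psi\varphi_k\,d\mu=\pm e_*$. ∎

Replacing $(\psi,Y)$ by $(-\psi,-Y)$ if necessary, assume $\psi(J)_{0k}=e_*$.

**Choice of constants.** Let $\omega(t)$ be the supremum of $\|\psi(A)-\psi(A')\|_{\rm op}$ over symmetric contractions $A,A'$ of any common size with $\|A-A'\|_{\rm op}\le t$. Polynomials are Lipschitz on contractions uniformly in the dimension, so the Weierstrass theorem gives $\omega(t)\to0$ as $t\to0$.

For an integer $L>4$, put $\tau:=2/\sqrt L$ and $\eta:=(1+\tau)^k-1$. Fix $L$ so large that $\eta<1$ and
$$e_*\frac{1-\eta}{1+\eta}-\omega(2\tau)\ge e_*-\delta.\tag{13}$$
Set $n_0:=\lfloor n/(2L^k)\rfloor$ and $n_i:=L^in_0$. For large $n$, we have $\sum_in_i\le n$ and $n_i\ge n/(4L^k)$. Constants below depend only on $(\psi,k,\delta)$.

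**The hard input.** For matrices $D_i\in\mathbb R^{n_{i-1}\times n_i}$, let $\mathcal H(D)$ be the symmetric block tridiagonal matrix with zero diagonal blocks and $(i-1,i)$ block $b_iD_i$. For $x=(x_0,\dots,x_k)$,
$$|x^\top\mathcal H(D)x|\le\max_i\|D_i\|_{\rm op}\cdot2\sum_ib_i\|x_{i-1}\|\|x_i\|\le\max_i\|D_i\|_{\rm op}\,\|x\|^2,\tag{14}$$
because $\|J\|_{\rm op}\le1$.

Take independent standard Gaussian matrices $\Gamma_i\in\mathbb R^{n_{i-1}\times n_i}$, and define
$$W_i:=\Gamma_i/\sqrt{n_i},\qquad H:=\mathcal H(W)/(1+\tau),\qquad h:=W_1\cdots W_k .$$
Let $G$ be the submatrix of $H$ with even block rows and odd block columns, padded with zeros to size $n\times n$. Up to reordering and padding, $H=\left(\begin{smallmatrix}0&G\\G^\top&0\end{smallmatrix}\right)$, so $\|G\|_{\rm op}=\|H\|_{\rm op}$. When this norm is at most one, the upper right block of $\psi(H)$ is $\psi[G]$. This identity is immediate for odd polynomials and follows for $\psi$ by approximation. Since $k$ is odd, the block $\psi(H)_{0k}$ is a submatrix of $\psi[G]$.

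Queries to $G$ are linear queries to $(\Gamma_1,\dots,\Gamma_k)$. Isotropic queries to $G$ are isotropic in the sense of Lemma 4.1, because rotating one block of coordinates preserves the uniform law on the sphere.

**The corner block.** Let $\mathcal E$ be the event that the singular values of every $W_i$ lie in $[1-\tau,1+\tau]$. By (G1), $\Pr(\mathcal E^c)\le2ke^{-n_0/2}$. On $\mathcal E$, the polar factors $O_i$ of $W_i$ satisfy $O_iO_i^\top=I$ and $\|W_i-O_i\|_{\rm op}\le\tau$. Write $\overline O:=O_1\cdots O_k$. Then (14) and a telescoping sum give
$$\|H\|_{\rm op}\le1,\quad\|\mathcal H(O)\|_{\rm op}\le1,\quad\|H-\mathcal H(O)\|_{\rm op}\le2\tau,\quad\|h-\overline O\|_{\rm op}\le\eta.\tag{15}$$

Put $T_0:=I_{n_0}$, $T_i:=(O_1\cdots O_i)^\top$ and $T:=\operatorname{diag}(T_0,\dots,T_k)$. The identities $O_iT_i=T_{i-1}$ and $O_i^\top T_{i-1}=T_i$ give $\mathcal H(O)T=T(J\otimes I_{n_0})$. Hence $\psi(\mathcal H(O))T=T(\psi(J)\otimes I_{n_0})$. Taking the $(k,0)$ block and transposing shows that $\psi(\mathcal H(O))_{0k}=e_*\overline O$. Therefore, on $\mathcal E$,
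$$\|\psi(H)_{0k}-e_*\overline O\|_{\rm op}\le\omega(2\tau).\tag{16}$$

**Small bias forces correlation with $h$.** Consider a rule with budget $V$ and worst-case bias $b$. If it is undefined on a transcript that cannot arise from the unit ball, let it stop there and output zero. Let $Y'$ be the submatrix of $Y$ in the position of $\psi(H)_{0k}$.

On $\mathcal E$, (16) gives $\|\mathbb E[Y'\mid\Gamma]-e_*\overline O\|_{\rm op}\le b+\omega(2\tau)$. By (15), $\langle\overline O,h\rangle\ge n_0(1-\eta)$, and the nuclear norm of $h$ is at most $n_0(1+\eta)$. Thus
$$\mathbb E\big[\mathbf 1_{\mathcal E}\langle Y',h\rangle\big]\ge\Pr(\mathcal E)\,n_0\big[e_*(1-\eta)-(b+\omega(2\tau))(1+\eta)\big].\tag{17}$$

**The budget limits this correlation.** The second-moment bound applies only on the unit ball, so we keep track of $\mathcal E$. Let $\mathcal F$ be generated by the seed and the responses, and put
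$$\zeta:=\Pr(\mathcal E\mid\mathcal F),\qquad g:=\mathbb E[h\mathbf 1_{\mathcal E}\mid\mathcal F].$$
Since $Y'$ is $\mathcal F$-measurable, $\mathbb E[\zeta\|Y'\|_{\rm F}^2]=\mathbb E[\mathbf 1_{\mathcal E}\|Y'\|_{\rm F}^2]\le nV$. With $0/0:=0$, Cauchy–Schwarz gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}\langle Y',h\rangle\big]=\mathbb E\langle Y',g\rangle\le\sqrt{nV}\,\big(\mathbb E[\|g\|_{\rm F}^2/\zeta]\big)^{1/2}.\tag{18}$$

By (15), $\|g\|_{\rm F}\le2\sqrt{n_0}\,\zeta$. Markov's inequality gives $\Pr(\zeta<1/2)\le2\Pr(\mathcal E^c)$. Splitting at $\zeta=1/2$ yields
$$\mathbb E\frac{\|g\|_{\rm F}^2}{\zeta}\le4\,\mathbb E\big\|\mathbb E[h\mid\mathcal F]\big\|_{\rm F}^2+4\,\mathbb E\big[\|h\|_{\rm F}^2\mathbf 1_{\mathcal E^c}\big]+4n_0\Pr(\mathcal E^c).$$
Lemma 4.1 bounds the first term by $Cn/\Pi_k$. By (G1), $\mathbb E\|h\|_{\rm F}^4\le Cn^2$, so the other two terms total at most $Cne^{-n_0/4}$. Since $\Pi_k\le n^{2k}$, this is also at most $Cn/\Pi_k$, uniformly in $q$ and $R$.

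The right side of (18) is therefore at most $Cn\sqrt{V/\Pi_k}$. For large $n$, we have $\Pr(\mathcal E)\ge1/2$ and $n_0\ge n/(4L^k)$. Comparison with (17) gives
$$b\ge e_*\frac{1-\eta}{1+\eta}-\omega(2\tau)-C\sqrt{V/\Pi_k},$$
and (13) completes the proof. ∎

### A.4 Proof of Theorem 4.2

For random matrices, write $(A,B)_n:=n^{-1}\mathbb E\langle A,B\rangle$, with associated norm $\|\cdot\|_n$.

**Upper bound.** Apply Theorem 3.1 to the odd polynomial $p:=\sum_{k\le K}\alpha_kU_k$. By (G1), its estimator meets the budget if $C_0$ is large enough. By (G2) and Parseval's identity, $\|p[G]-\psi[G]\|_n^2\to\sum_{k>K}\alpha_k^2$.

**Hermite components.** Put $\Gamma:=\sqrt n\,G$. For odd $k$, let $\Xi_k$ be the entrywise projection of $x^k[G]$ onto Hermite degree $k$ in the entries of $\Gamma$. We claim that
$$\|\Xi_k-U_k[G]\|_n\to0.\tag{19}$$
This is a matrix form of a known correspondence in free probability (see Biane & Speicher, 1998), and it has a short direct proof.

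Since $U_k$ is monic, $\Xi_k$ is also the degree-$k$ projection of $U_k[G]$. The squared norm in (19) is thus $\|U_k[G]\|_n^2-\|\Xi_k\|_n^2$, and the first term tends to one by (G2). Each entry of $n^{k/2}\Xi_k$ is a sum, with repetitions, of $n^{k-1}$ products of monic Hermite polynomials. Distinct products are orthogonal, and each has second moment at least one. Hence $\|\Xi_k\|_n^2\ge1$, which proves (19).

**Reduction to independent factors.** Represent $\Gamma=k^{-1/2}\sum_{i=1}^k\Gamma_i$ with independent standard Gaussian $n\times n$ matrices that are independent of the seed. For deterministic matrices $T_i$ and $T:=k^{-1/2}\sum_iT_i$,
$$\mathbb E\Big[\exp\sum_i\big(\langle T_i,\Gamma_i\rangle-\tfrac12\|T_i\|_{\rm F}^2\big)\,\Big|\,\Gamma\Big]=\exp\big(\langle T,\Gamma\rangle-\tfrac12\|T\|_{\rm F}^2\big).$$
Take $T_i$ to be $t_i$ times a coordinate matrix, and compare coefficients of $t_1\cdots t_k$. The right side is the Hermite generating function, so summing over the indices of the matrix product gives
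$$\Xi_k=\mathbb E[h\mid G],\qquad h:=(k/n)^{k/2}\,\Gamma_1\Gamma_2^\top\Gamma_3\cdots\Gamma_k .$$
Lemma 4.1 applies to the tuple $(\Gamma_1,\Gamma_2^\top,\dots,\Gamma_k)$. Since $Y$ depends only on $G$ and the seed, every rule within the budget satisfies
$$\big|(\mathbb E[Y\mid G],\Xi_k)_n\big|=\big|(Y,h)_n\big|=\big|(Y,\mathbb E[h\mid\mathcal F])_n\big|\le C_k\sqrt{V/\Pi_k}.\tag{20}$$
For every fixed odd $k>K$, this tends to zero under (6).

**Lower bound.** Fix a finite set $\mathcal I$ of odd integers greater than $K$. Put $\Xi:=\sum_{k\in\mathcal I}\alpha_k\Xi_k$ and $S:=\sum_{k\in\mathcal I}\alpha_k^2$. By (19), (20) and (G2), uniformly over admissible rules,
$$\|\Xi\|_n^2\to S,\qquad\big(\psi[G]-\mathbb E[Y\mid G],\,\Xi\big)_n\to S .$$
Cauchy–Schwarz gives $\liminf\mathcal D(\psi,V)\ge S$. The even coefficients vanish, so enlarging $\mathcal I$ proves the lower bound.

Finally, for $\psi=\operatorname{sign}$,
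$$\alpha_{2j-1}=\frac4\pi\int_0^{\pi/2}\sin(2j\theta)\sin\theta\,d\theta=\frac{(-1)^{j-1}\,8j}{\pi(4j^2-1)},$$
which gives (7). ∎

### A.5 Approximation Rate for Regularized Muon

Let $\mathsf T_k$ be the Chebyshev polynomials of the first kind, and put $t:=\sqrt{\epsilon^2+y^2}$. For $|x|\le1$, we have the classical identities
$$\psi_\epsilon(x)=\frac2\pi\int_0^\infty\frac{x}{x^2+t^2}\,dy,\qquad\frac x{x^2+t^2}=\frac2{\sqrt{1+t^2}}\sum_{j\ge0}(-1)^je^{-(2j+1)\operatorname{arsinh}t}\,\mathsf T_{2j+1}(x).$$
Absolute convergence allows termwise integration. For odd $k$, the $k$th Chebyshev coefficient of $\psi_\epsilon$ therefore has magnitude
$$|c_k|=\frac4\pi\int_0^\infty\frac{e^{-k\operatorname{arsinh}t}}{\sqrt{1+t^2}}\,dy .$$
The minimum of $t$ is $\epsilon$, so $|c_k|^{1/k}\to e^{-\operatorname{arsinh}\epsilon}$ along odd $k$. The coefficient formula and truncation of the series give
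$$\tfrac12|c_{K+2}|\le e_K(\psi_\epsilon)\le\sum_{k>K}|c_k| .$$
Hence $e_K(\psi_\epsilon)^{1/K}\to e^{-\operatorname{arsinh}\epsilon}$. ∎
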